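# A Short Proof of the Multi-Domain Minimax Regression Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of predicting a label from two domains, given only the joint distribution of the features, the second moment of the label, and the best predictor from each domain within a linear class. Michaeli, Eldar and Sapiro proved that least squares over the sum of the two classes minimizes the worst-case mean square error (MSE) among all estimators. We give a two-paragraph proof of their theorem in full generality. It rests on the observation that feasibility of a distribution can be read off from its MSE on the sum of the classes. A single identity then shows both that a certain distribution is feasible and that it is least favorable.

*Keywords:* Bayesian estimation, partial knowledge, multi-domain regression, minimax estimation, least favorable distribution.

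## 1. Introduction

Prediction tasks often involve several kinds of measurements that are never labeled together. A speech recognizer, for instance, may be trained on labeled sound recordings, on labeled videos of other speakers, and on unlabeled clips containing both sound and video. Such data yield one predictor per domain and reveal how the domains are related. They do not determine the best predictor that uses both.

Michaeli, Eldar and Sapiro [1] treated this situation by a worst-case design, building on the partial-knowledge framework of [2]. Suppose that the single-domain predictors are optimal within linear spaces $\mathcal A$ and $\mathcal B$. The main theorem of [1] says that the best predictor in $\mathcal A+\mathcal B$ is the same under all feasible distributions, has the same MSE under all of them, and is minimax among all estimators. The proof reflects the label about this predictor, verifies each constraint for the reflected label, and uses the symmetry to control a cross term in the MSE. This is the only proof of the general statement that we know of. Our comparisons refer to its arXiv version.

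Several neighboring results are known. Minimax optimality of linear estimation under moment constraints appears in [2], and the partially linear case in [3]. Farnia and Tse [4] obtain linear regression as a minimax rule for a fixed feature distribution, through a minimax theorem and convex duality. For binary labels with given pairwise marginals, the existence of a feasible distribution with an additive conditional mean is an extra condition, called separability in [5].

Our argument borrows two familiar ideas. The first is that a rule with constant risk is minimax if it is optimal under one feasible distribution [6, 7]. The second is to construct such a distribution by adding independent noise to the candidate estimator. This is a standard device, which to our recollection is also used in the special cases [2, 3]. We claim neither idea.

The simplification offered here is that the constraints need not be verified for the constructed distribution. Apart from the feature marginal, every constraint is a statement about the MSE of functions in $\mathcal A+\mathcal B$. The formula for the MSE under the noisy label, which is needed for the lower bound anyway, therefore proves feasibility as well. The same viewpoint reduces both invariance claims to one expansion of a square.

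Section 2 fixes the setting. Section 3 states the theorem, compares the proofs and discusses the hypotheses. Section 4 shows that the regret results of [1] remain available. The proofs are in the appendices, and Appendix A depends only on Section 2.

## 2. Problem Formulation

The features $X_1$ and $X_2$ and the label $Y$ are random vectors in $\mathbb R^{M_1}$, $\mathbb R^{M_2}$ and $\mathbb R^N$. We write $X=(X_1,X_2)$ and denote its known distribution by $\mu$. An *estimator* is any Borel function of $X$ with values in $\mathbb R^N$. Estimators that agree $\mu$-almost everywhere are identified. The square-integrable ones form the space $L^2(\mu)$, with
$$
\langle f,g\rangle=\mathbb E[f(X)^Tg(X)],\qquad \|f\|_\mu^2=\mathbb E\|f(X)\|^2 .
$$
For all other estimators, $\|f\|_\mu=\infty$. Given a distribution $F$ of $(X,Y)$, we set
$$
\mathrm{MSE}(F,\rho)=\mathbb E_F\|Y-\rho(X)\|^2 .
$$

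### 2.1 Regression over a Subspace

Our only tool is the orthogonality principle. Suppose that $X\sim\mu$ and $\mathbb E\|Y\|^2<\infty$ under $F$, and that $v$ minimizes $\mathrm{MSE}(F,\cdot)$ over a linear subspace $\mathcal V\subseteq L^2(\mu)$. For $g\in\mathcal V$, the quadratic $t\mapsto\mathrm{MSE}(F,v+tg)$ has zero derivative at $t=0$, so
$$
\mathbb E_F[Y^Tg(X)]=\langle v,g\rangle,\qquad g\in\mathcal V. \tag{1}
$$
Thus $Y-v(X)$ is orthogonal to $g(X)-v(X)$, which gives
$$
\mathrm{MSE}(F,g)=\mathrm{MSE}(F,v)+\|g-v\|_\mu^2,\qquad g\in\mathcal V. \tag{2}
$$
In particular, the minimizer is unique.

### 2.2 Statistical Knowledge

Let $\mathcal A$ and $\mathcal B$ be linear subspaces of $L^2(\mu)$, consisting of functions of $X_1$ and of $X_2$, respectively. They need not be closed or finite-dimensional, and they need not contain the constants. We are given $\varphi_{\mathcal A}\in\mathcal A$, $\psi_{\mathcal B}\in\mathcal B$ and $c>0$. As in [1], the feasible set $\mathcal F$ consists of all distributions $F$ of $(X,Y)$ such that:

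- **(F1)** $X\sim\mu$;
- **(F2)** $\varphi_{\mathcal A}$ minimizes $\mathrm{MSE}(F,\cdot)$ over $\mathcal A$, and $\psi_{\mathcal B}$ minimizes it over $\mathcal B$;
- **(F3)** $\mathbb E_F\|Y\|^2=c$, that is, $\mathrm{MSE}(F,0)=c$.

Put $\mathcal C=\mathcal A+\mathcal B$. Since $\mathcal C$ contains $\mathcal A$, $\mathcal B$ and $0$, conditions (F2) and (F3) involve only the values of $\mathrm{MSE}(F,\cdot)$ on $\mathcal C$.

### 2.3 Goal

The multi-domain minimax problem is
$$
\min_\rho\ \sup_{G\in\mathcal F}\mathrm{MSE}(G,\rho), \tag{3}
$$
where $\rho$ ranges over all estimators.

## 3. Multi-Domain Regression

The following is the main theorem of [1], with uniqueness made explicit. It is proved in Appendix A.

**Theorem 1 (Multi-domain minimax-MSE prediction [1]).** *Let $F\in\mathcal F$, let $\rho_{\mathcal C}$ minimize $\mathrm{MSE}(F,\cdot)$ over $\mathcal C$, and put $\sigma^2=\mathrm{MSE}(F,\rho_{\mathcal C})$. Then:*

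1. *for every $G\in\mathcal F$, the unique minimizer of $\mathrm{MSE}(G,\cdot)$ over $\mathcal C$ is $\rho_{\mathcal C}$;*
2. *for every $G\in\mathcal F$, we have $\mathrm{MSE}(G,\rho_{\mathcal C})=\sigma^2$;*
3. *$\rho_{\mathcal C}$ is the unique solution of (3).*

The intuition is that the available knowledge cannot distinguish the true label from $\rho_{\mathcal C}(X)$ plus independent noise of power $\sigma^2$. For the latter label, nothing beyond $\rho_{\mathcal C}$ can be predicted.

### 3.1 Comparison with the Reflection Argument

Both proofs start from the orthogonality principle. The table lists the further steps of [1, Appendix A] and what becomes of them.

| Step in [1] | Present proof |
|---|---|
| Invariance of $\rho_{\mathcal C}$, from its normal equations | Identity (A.1) |
| Invariance of its MSE, by a separate argument | The same identity |
| The $\mathcal A$- and $\mathcal B$-optimal estimates of $\rho_{\mathcal C}(X)$ are $\varphi_{\mathcal A}$ and $\psi_{\mathcal B}$ | Not needed |
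| Optimal estimates are additive in the estimated variable | Not needed |
| Verification of both predictors and of the second moment for the modified label | Not needed: (A.2) coincides with (2) on $\mathcal C$ |
| Splitting the minimax objective and bounding the supremum of a cross term | Not needed: (A.2) has no cross term |

The shorter proof also yields one distribution that is least favorable against all estimators at once, whereas reflection chooses between two distributions according to the estimator. Unlike the approach of [4], it uses no minimax theorem and no duality.

### 3.2 The Hypotheses

The following remarks concern the scope of the statement and are not used in its proof.

*Attainment.* Theorem 1, like its statement in [1], presupposes that the minimum over $\mathcal C$ is attained. Since $\mathrm{MSE}(G,\cdot)$ is continuous on $L^2(\mu)$, two such functions that agree on $\mathcal C$ also agree on its closure $\overline{\mathcal C}$. The proof therefore applies to any subspace between $\mathcal C$ and $\overline{\mathcal C}$ on which the minimum is attained. On $\overline{\mathcal C}$ it always is, by the projection theorem. Hence (3) has a unique solution whenever $\mathcal F$ is nonempty.

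*Integrability.* The inclusion $\mathcal A,\mathcal B\subseteq L^2(\mu)$ is implicit in [1], where the orthogonality principle is applied to all their members. It cannot be dropped. Let $T$ be a Cauchy variable and $S$ an independent fair sign. Take $X_1=T+S$ and $X_2=T$, with both classes consisting of the linear functions. The labels $Y=S$ and $Y=-S$ both give $\varphi_{\mathcal A}=\psi_{\mathcal B}=0$ and $c=1$, yet their best predictors in $\mathcal C$ are $X_1-X_2$ and $X_2-X_1$.

*Unrestricted classes.* The class of all Borel functions of a domain, used in the examples of [1], is nevertheless covered. Replacing it by its square-integrable part does not change $\mathcal F$, because the discarded functions have infinite MSE. If only one class is unrestricted, a sum $\varphi+\psi$ with finite MSE has both terms in $L^2(\mu)$, so nothing is lost. If both are unrestricted, let $\varphi_n$ and $\psi_n$ be obtained by clipping each coordinate to $[-n,n]$. Clipping is odd and 1-Lipschitz, so $\|\varphi_n+\psi_n\|\le\|\varphi+\psi\|$ pointwise. By dominated convergence, every sum with finite MSE lies in $\overline{\mathcal C}$, and the first remark applies.

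## 4. Minimax Regret and Single-Domain Regression

The two regret theorems of [1] rely on a fact established inside the original proof of Theorem 1, namely that reflection preserves feasibility. In the present approach this fact takes one line, so no work has been shifted to those theorems.

Let $Z$ be either $X$ or $X_1$. The regret of an estimator based on $Z$ is its excess MSE over the conditional mean:
$$
\mathrm{REG}(G,\rho)=\mathbb E_G\big\|\rho(Z)-\mathbb E_G[Y\mid Z]\big\|^2 .
$$

**Theorem 2 (Minimax-regret prediction [1]).** *In the setting of Theorem 1, the unique minimizer of $\sup_{G\in\mathcal F}\mathrm{REG}(G,\rho)$ among functions of $Z$ is $m(Z)=\mathbb E[\rho_{\mathcal C}(X)\mid Z]$.*

The choice $Z=X$ gives the multi-domain result, and $Z=X_1$ gives the single-domain one. The proof in Appendix B is the symmetry argument of [1], with the feasibility check shortened.

## 5. Conclusion

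Once the feature distribution is fixed, knowing the two single-domain predictors and the second moment of the label amounts to knowing the MSE of every function in $\mathcal A+\mathcal B$. This gives the invariance claims of the multi-domain minimax theorem directly. It also lets one formula serve as both the feasibility proof and the lower bound. The argument extends to any finite number of domains, with one inner product per domain in (A.1).

## Appendix A. Proof of Theorem 1

Let $G\in\mathcal F$, $\varphi\in\mathcal A$ and $\psi\in\mathcal B$. Expanding the square and applying (1) to $\mathcal A$ and to $\mathcal B$ gives
$$
\mathrm{MSE}(G,\varphi+\psi)=c-2\langle\varphi_{\mathcal A},\varphi\rangle-2\langle\psi_{\mathcal B},\psi\rangle+\|\varphi+\psi\|_\mu^2 . \tag{A.1}
$$
The right side does not involve $G$. All feasible distributions thus have the same MSE function on $\mathcal C$, and hence the same unique minimizer and the same minimum. This proves claims 1 and 2.

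Let $F^*$ be the distribution of $(X,\ \rho_{\mathcal C}(X)\pm\sigma e)$, where $X\sim\mu$, the vector $e\in\mathbb R^N$ is a fixed unit vector, and the sign is an independent fair coin. Averaging over the sign gives, for every estimator $\rho$, square-integrable or not,
$$
\mathrm{MSE}(F^*,\rho)=\sigma^2+\|\rho-\rho_{\mathcal C}\|_\mu^2 . \tag{A.2}
$$
For $\rho\in\mathcal C$ this equals $\mathrm{MSE}(F,\rho)$, by (2). So $F^*$ inherits (F2) and (F3) from $F$, and $F^*\in\mathcal F$. By (A.2) and claim 2, every $\rho\ne\rho_{\mathcal C}$ now satisfies
$$
\sup_{G\in\mathcal F}\mathrm{MSE}(G,\rho)\ \ge\ \mathrm{MSE}(F^*,\rho)\ >\ \sigma^2\ =\ \sup_{G\in\mathcal F}\mathrm{MSE}(G,\rho_{\mathcal C}),
$$
which is claim 3. $\qquad\blacksquare$

## Appendix B. Proof of Theorem 2

For $(X,Y)\sim G\in\mathcal F$, let $\tilde G$ be the distribution of $(X,\,2\rho_{\mathcal C}(X)-Y)$. By claim 1 and (2),
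$$
\mathrm{MSE}(\tilde G,g)=\mathrm{MSE}(G,2\rho_{\mathcal C}-g)=\mathrm{MSE}(G,g),\qquad g\in\mathcal C,
$$
so $\tilde G\in\mathcal F$. The conditional means of the label given $Z$ under $G$ and under $\tilde G$ have midpoint $m(Z)$. For every estimator $\rho(Z)$, the parallelogram law therefore gives
$$
\sup_{H\in\mathcal F}\mathrm{REG}(H,\rho)\ \ge\ \tfrac12\mathrm{REG}(G,\rho)+\tfrac12\mathrm{REG}(\tilde G,\rho)\ =\ \mathrm{REG}(G,m)+\mathbb E\|\rho(Z)-m(Z)\|^2 .
$$
By Jensen's inequality and claim 2, $\mathrm{REG}(G,m)\le\sigma^2$, so the worst-case regret of $m$ is finite. Taking the supremum over $G$ shows that every $\rho\ne m$ has strictly larger worst-case regret. $\qquad\blacksquare$

## References

[1] T. Michaeli, Y. C. Eldar and G. Sapiro, Semi-supervised single- and multi-domain regression with multi-domain training. arXiv:1203.4422 (2012). Journal version: *Information and Inference* **1** (2012), 68–97.

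[2] T. Michaeli and Y. C. Eldar, Hidden relationships: Bayesian estimation with partial knowledge. *IEEE Transactions on Signal Processing* **59** (2011), 1933–1948.

[3] T. Michaeli, D. Sigalov and Y. C. Eldar, Partially linear estimation with application to sparse signal recovery from measurement pairs. arXiv:1103.5639 (2011).

[4] F. Farnia and D. Tse, A minimax approach to supervised learning. arXiv:1606.02206 (2016).

[5] M. Razaviyayn, F. Farnia and D. Tse, Discrete Rényi classifiers. arXiv:1511.01764 (2015).

[6] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed. Springer, 1998, Chapter 5.

[7] P. D. Grünwald and A. P. Dawid, Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* **32** (2004), 1367–1433.
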